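# The Limit of the G-Least-Squares Scheme under Small Volatility Uncertainty and Its Application to a Ramsey Model with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kebiri and Elgroud compute the optimal cost of a delayed economic model by backward least-squares regression under the G-expectation. We ask what such a scheme converges to when its regressions are carried out exactly. Each step favours the covariance matrices of largest variance along the gradient. For the usual matrix interval in dimension at least two, a continuum of matrices tie. We show that the scheme resolves these ties by a midrange, and we prove convergence to the resulting parabolic equation. The convergence theorem assumes additive noise, a Lipschitz driver depending only on $Z$, a bounded uniformly continuous terminal cost, and a sufficiently small semialgebraic uncertainty set whose maximizing faces vary continuously. For $\underline\sigma^2I\le a\le\overline\sigma^2I$ with $\overline\sigma/\underline\sigma$ close to $1$, the limit operator is a multiple of the normalized $p$-Laplacian, with $p=2+(\overline\sigma^2-\underline\sigma^2)/(\overline\sigma^2+\underline\sigma^2)$. In an explicit Ramsey model with delay and at least two sectors, the limit lies strictly below the robust optimal cost.

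## 1 Introduction

Backward regression is a standard method for solving backward stochastic differential equations (BSDEs); see Gobet, Lemor and Warin [10] and Bender and Steiner [2]. It works because a conditional expectation is a least-squares projection.

Under Peng's G-expectation [20] these two notions separate. Ji and Sun [14] studied the minimum mean square estimator for a sublinear operator. They showed that it is not time consistent and that it differs from the conditional nonlinear expectation. The convergent schemes of Dolinsky [6], Huang and Liang [12] and Hu and Jiang [11] approximate the G-expectation itself, by maximizing over volatilities at every step.

Kebiri and Elgroud [15, Section 5.2] proceed differently. To solve the G-BSDE of a Ramsey model with delay, they minimize the G-expectation of the squared residual at every step. We know of no published description of the limit of such a recursion.

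In this paper we study the recursion with exact expectations, unrestricted regression functions and additive noise. Let $B$ be a $d$-dimensional G-Brownian motion with covariance set $\Sigma$, and let $W$ be a standard Brownian motion. We count time backwards from maturity, with steps $h_k=t_{k+1}-t_k$. The scheme is $u_0=\Psi$ and

$$
\begin{aligned}
Z_k(x)&=h_k^{-1}E\big[u_k(x+W_{h_k})W_{h_k}\big],\\
u_{k+1}(x)&=\arg\min_{y\in\mathbb R}\widehat E\big|u_k(x+B_{h_k})+h_kf(Z_k(x))-y\big|^2 .
\end{aligned}\tag{1}
$$

Write $a:X=\operatorname{tr}(aX)$. For $z\ne0$, define the face $\Sigma(z)$ and the midrange operator $H$ by

$$
\Sigma(z)=\arg\max_{a\in\Sigma}z^\top az,\qquad
H(z,X)=\tfrac14\Big(\max_{a\in\Sigma(z)}a:X+\min_{a\in\Sigma(z)}a:X\Big).\tag{2}
$$

Our main result is Theorem 12. Suppose that $\Sigma$ is semialgebraic and sufficiently small, that its faces vary continuously, that $f$ is Lipschitz with $f(0)=0$, and that $\Psi$ is bounded and uniformly continuous. Then, on grids with slowly varying steps, (1) converges to the viscosity solution of

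$$
\partial_tu=H(Du,D^2u)+f(Du),\qquad u(0,\cdot)=\Psi.\tag{3}
$$

The main example is $\Sigma=\{\underline\sigma^2I\le a\le\overline\sigma^2I\}$. The matrix $\overline\sigma^2I$ has the largest variance in every direction, so one might expect a heat equation. Instead,

$$
H(Du,D^2u)=\frac{\overline\sigma^2+\underline\sigma^2}{4}\Big(\Delta u+(p-2)\frac{Du^\top D^2u\,Du}{|Du|^2}\Big),\qquad
p=2+\frac{\overline\sigma^2-\underline\sigma^2}{\overline\sigma^2+\underline\sigma^2}.\tag{4}
$$

The reason lies inside a single step. The worst-case law uses the volatility transverse to the gradient to raise the residual while it is positive and to lower it while it is negative. Each case occurs half of the time.

The normalized $p$-Laplacian is known to arise from tug-of-war games and nonlinear mean values [13, 19, 21]. Those averages preserve order, as the convergence theory of Barles and Souganidis [1] requires. The G-least-squares estimator does not (Remark 3). Moreover, ties are decided by terms of the same size as the consistency term, so small oscillations of $u_k$ could change the limit. We overcome this with a one-sided regularizing property of the step and a Lipschitz estimate for the tie-breaking rule at quadratic functions. These feed a perturbation argument in the manner of Cordes [4] and Campanato [3].

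The one-step expansion (Proposition 6) needs no smallness assumption. The convergence theorem does, and its threshold is not explicit. We do not treat Monte Carlo error or state-dependent volatility, so the particular simulation in [15] is not covered.

Section 2 states the assumptions and the known results that we use. Section 3 analyses one regression step, and Section 4 proves convergence. Section 5 treats the delayed Ramsey model.

## 2 Preliminaries and formulation of the problem

Let $\Sigma$ be a compact convex set of positive definite matrices in the space $\mathbb S^d$ of symmetric matrices. Put $G(X)=\frac12\max_{a\in\Sigma}a:X$. Let $\mathcal P$ be the set of laws under which the canonical process $B$ is a continuous martingale with
$$B_0=0,\qquad d\langle B\rangle_t=a_t\,dt,\qquad a_t\in\Sigma.$$
This set is convex and weakly compact, all moments are bounded uniformly over it, and $\widehat E=\sup_{P\in\mathcal P}E^P$. For $\xi\in L^1_G$, the map $P\mapsto E^P\xi$ is continuous [5, 7].

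We write $Q_t\varphi(x)=E\varphi(x+W_t)$ and $q_\Gamma(x)=\frac12x^\top\Gamma x$. Set
$$\kappa=2d+3,\qquad \rho(x)=(1+|x|)^\kappa,\qquad \|e\|=\sup|e|/\rho .$$
Let $\mathcal C$ be the space of continuous functions with $\|e\|<\infty$. Note that $\|e(x+\cdot)\|\le\rho(x)\|e\|$.

**Definition 1 (G-least-squares step).** For $\xi\in L_G^2$, let $\mathcal M[\xi]$ be the minimizer of the strongly convex function $y\mapsto\widehat E|\xi-y|^2$. A law $P\in\mathcal P$ is *extremal for $\xi$ at level $y$* if it maximizes $E^P|\xi-y|^2$. For $\varphi\in\mathcal C$, put
$$\mathcal T_h\varphi(x)=\mathcal M[\varphi(x+B_h)].$$

Uniqueness of the minimizer shows that $\mathcal T_h\varphi$ is continuous and that $\mathcal M[\lambda\xi+c]=\lambda\mathcal M[\xi]+c$. Thus (1) reads
$$u_{k+1}=\mathcal T_{h_k}u_k+h_kf(Z_k),\qquad Z_k=DQ_{h_k}u_k .$$

Part (i) of the next lemma is the usual saddle-point property; compare [14].

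**Lemma 2.** *Let $\xi\in L^2_G$.*

*(i) There is a law $P^*$, extremal at level $\mathcal M[\xi]$, with $E^{P^*}\xi=\mathcal M[\xi]$.*

*(ii) If $P$ is extremal at level $y$, then $(\mathcal M[\xi]-y)(E^P\xi-\mathcal M[\xi])\ge0$.*

**Proof.** The extremal laws at a given level form a compact convex set. Hence the subdifferential of $y\mapsto\widehat E|\xi-y|^2$ consists of the numbers $2(y-E^P\xi)$ with $P$ extremal. It contains $0$ at the minimizer, which gives (i). For (ii), add the inequalities expressing the extremality of $P$ and of $P^*$. ∎

**Remark 3.** Unless $\Sigma$ is a point, $\mathcal M$ does not preserve order. Choose $z$ so that $A=z^\top\langle B\rangle_1z$ has a nontrivial range $[A_-,A_+]$. Then $\mathcal M[-A]=-(A_-+A_+)/2$. Take a function $\chi\ge0$ of $B_2-B_1$ with $\widehat E\chi^2=A_+/A_-$ and $\widehat E\chi\le\delta$. For bounded $y\ge-A_+$,
$$\widehat E|{-A}+A\chi-y|^2=A_+^3/A_-+(A_++y)^2+O(\delta).$$
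So $\mathcal M[-A+A\chi]\to-A_+$ as $\delta\to0$, although $A\chi\ge0$.

We use the following assumptions.

**$(A_1)$** $\Sigma=I+\varepsilon\mathcal K$, where $\mathcal K\subset\mathbb S^d$ is compact, convex, semialgebraic and contains $0$. The faces $\mathcal K(\nu)=\arg\max_{b\in\mathcal K}\nu^\top b\nu$ depend continuously on the unit vector $\nu$ in the Hausdorff distance.

**$(A_2)$** $\Psi$ is bounded and uniformly continuous. The function $f$ is $L$-Lipschitz and $f(0)=0$.

**$(A_3)$** The partitions $\pi=\{0=t_0<t_1<\cdots\}$ of $[0,\infty)$ run through a sequence with $\sup_kh_k\to0$ and $\sup_k|h_{k+1}/h_k-1|\to0$.

The continuity in $(A_1)$ is automatic if $\mathcal K$ is invariant under orthogonal conjugation. After scaling to $\overline\sigma=1$, example (4) is the case $\mathcal K=\{-I\le b\le0\}$. Another example is $\mathcal K=\{0\le b\le I,\ \operatorname{tr}b=2\}-\frac2dI$. There $H(z,X)$ contains the sum of the largest and smallest eigenvalues of $X$ restricted to $z^\perp$. For $d\ge4$ it is neither convex nor concave in $X$.

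Under $(A_1)$, constants $C$ depend only on $d$ and $\mathcal K$, and "$\varepsilon$ small" means small in terms of $d$ and $\mathcal K$.

**Lemma 4 (known results).**

*(a) [20, 24] Let $\Phi$ be convex on $\mathbb S^d$, with $\Phi(0)=0$ and $\Phi(X+Y)-\Phi(X)\le G(Y)$. Viscosity solutions of $w_t=\Phi(D^2w)$ are $C^{1,2}$. The interior Hölder bounds on $w_t$ and $D^2w$ depend only on $\Sigma$ and on a local bound for $|w|$. For continuous $g$ of polynomial growth, $\widehat Eg(x+B_t)$ is a solution with $\Phi=G$.*

*(b) [18, Chapter VII; 22, Chapter 7] There is $\delta(d)>0$ with the following property. Let $a(t,x)\in\mathbb S^d$ be Borel with $|a-I|\le\delta(d)$. Then $v_t=\frac12a:D^2v$ has a solution in $W^{1,2}_{d+3}((0,1)\times\mathbb R^d)$ for every initial datum in $C_c^\infty$. Every $W^{1,2}_{d+3}$ solution on $(t-r^2,t]\times\{|z-x|<r\}$ satisfies $|Dv(t,x)|\le Cr^{-1}\sup|v|$.*

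*(c) [18, Chapter VII] If $1<q<\infty$ and $v\in W^{1,2}_q((0,T)\times\mathbb R^d)$ vanishes at $t=0$, then*
$$\|v_t\|_{L^q}+\|D^2v\|_{L^q}\le C(d,q)\|v_t-\tfrac12\Delta v\|_{L^q}.$$

*(d) [9] Let $\Phi(z,X)$ be continuous for $z\ne0$, nondecreasing in $X$, bounded on bounded sets, and have a limit at $(0,0)$. Given a bounded uniformly continuous initial datum, $u_t=\Phi(Du,D^2u)$ has at most one bounded continuous viscosity solution attaining it uniformly. At $z=0$ the equation is interpreted through the semicontinuous envelopes of $\Phi$.*

For a unit vector $\nu$, put
$$\alpha(\nu)=\max_{a\in\Sigma}\nu^\top a\nu,\qquad G_\nu(X)=\tfrac12\max_{a\in\Sigma(\nu)}a:X,\qquad \Pi=I-\nu\nu^\top .$$
Let $\mathcal P_\nu$ be the set of laws with $a_t\in\Sigma(\nu)$ on the time interval under consideration.

**Lemma 5.** *Under $(A_1)$, the vector $\beta=a\nu$ is the same for all $a\in\Sigma(\nu)$. Whenever this is so, every $P\in\mathcal P_\nu$ admits the representation*

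$$
B_t=\alpha^{-1/2}\beta W^1_t+\int_0^t\big(a_s-\beta\beta^\top/\alpha\big)^{1/2}dW'_s,\tag{5}
$$

*where $\alpha=\alpha(\nu)$ and $(W^1,W')$ is a Brownian motion in $\mathbb R\times\nu^\perp$. Moreover, for $r(x)=\nu\cdot x-c$,*

$$
E^P[(rq_\Gamma)(x+B_t)]=(rq_\Gamma)(x)+t\,\beta\cdot\Gamma x+\tfrac12E^P\!\int_0^t r(x+B_s)\,a_s:\Gamma\,ds .\tag{6}
$$

**Proof.** Let $a,a'\in\Sigma(\nu)$ and $\zeta\in\mathbb R^d$. Choose $a^\delta\in\Sigma(\nu+\delta\zeta)$ tending to $a$ as $\delta\downarrow0$. The quadratic form $a^\delta-a'$ is nonnegative at $\nu+\delta\zeta$ and nonpositive at $\nu$. Hence $\zeta^\top(a-a')\nu\ge0$. Since $\zeta$ is arbitrary, $a\nu=a'\nu$.

By Lévy's theorem, $W^1=\alpha^{-1/2}\nu\cdot B$ is a Brownian motion. The martingale $B-\alpha^{-1/2}\beta W^1$ is orthogonal to $W^1$ and takes values in $\nu^\perp$. Its covariance density $a_s-\beta\beta^\top/\alpha$ is positive definite there. This gives (5), and (6) is Itô's formula. ∎

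Conversely, (5) defines a law in $\mathcal P_\nu$ for every progressively measurable $\Sigma(\nu)$-valued process $a$.

## 3 The least-squares step and its ties

Let $\varphi(z)=R\,\nu\cdot z+\eta(z)$ with $R>0$. Write the level as $y=Rc$ and put $r(z)=\nu\cdot z-c$. Expanding the square gives

$$
\begin{aligned}
&\frac{E^P|\varphi(x+B_t)-y|^2-R^2\big(r(x)^2+\alpha(\nu)t\big)}{2R}\\
&\qquad=E^P\Big[\Big(r\eta+\frac{\eta^2}{2R}\Big)(x+B_t)-\frac R2\int_0^t\big(\alpha(\nu)-\nu^\top a_s\nu\big)ds\Big].
\end{aligned}\tag{7}
$$

Suppose that $R\to\infty$ while $\|\eta\|$, $x$ and $c$ stay bounded. Comparison with a law in $\mathcal P_\nu$ shows that, under an extremal law, the nonnegative integral in (7) has expectation $O(1/R)$. Thus weak limit points of extremal laws belong to $\mathcal P_\nu$. The same holds if the direction varies and converges to $\nu$.

**Proposition 6 (midrange rule).** *Let $\Sigma$ be any compact convex set of positive definite matrices. Let $\varphi\in C_b^2$, $D\varphi(x)\ne0$ and $\nu=D\varphi(x)/|D\varphi(x)|$. If $a\nu$ is constant on $\Sigma(\nu)$, then*
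$$\mathcal T_h\varphi(x)=\varphi(x)+hH(D\varphi(x),D^2\varphi(x))+o(h).$$

**Proof.** Put $\Gamma=D^2\varphi(x)$. Then
$$h^{-1}\big(\varphi(x+\sqrt hz)-\varphi(x)\big)=R\,\nu\cdot z+\eta_h(z),$$
where $R\to\infty$ and $\|\eta_h-q_\Gamma\|\to0$. By Lemma 2(i) and scaling,
$$h^{-1}(\mathcal T_h\varphi-\varphi)(x)=E^{P_h}\eta_h(B_1),$$
where $P_h$ is extremal at a bounded level.

By (7), every limit point $P$ of $P_h$ maximizes $E^P[(\nu\cdot B_1)q_\Gamma(B_1)]$ over $\mathcal P_\nu$. By (6), $a_s:\Gamma$ is then maximal on $\Sigma(\nu)$ when $\nu\cdot B_s>0$ and minimal when $\nu\cdot B_s<0$. Each event has probability $1/2$. Hence $E^Pq_\Gamma(B_1)=H(\nu,\Gamma)$. ∎

The iterates $u_k$ are not known to be uniformly $C^2$, so we need estimates for rough inputs. For the rest of this section, $(A_1)$ holds and $\varepsilon$ is small.

Put $w(t,x)=\widehat E|\varphi(x+B_t)-y|^2$. By Lemma 4(a) and Itô's formula, $P$ is extremal for $\varphi(x+B_1)$ at level $y$ if and only if

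$$
a_s\in\arg\max_{a\in\Sigma}a:D^2w(1-s,x+B_s)\qquad ds\otimes dP\text{-a.e.}\tag{8}
$$

**Lemma 7 (freezing the level).** *Let $\varphi\in\mathcal C$ and $y\in\mathbb R$. There are laws $P_x$, extremal for $\varphi(x+B_1)$ at level $y$, such that the linear operator $\mathcal Ve(x)=E^{P_x}e(x+B_1)$ satisfies*

$$
|\mathcal Ve(x')-\mathcal Ve(x)|\le C\|e\|\big(\rho(x)+\rho(x')\big)|x'-x|,\qquad e\in\mathcal C.\tag{9}
$$

*If $\mathcal T_1\varphi(x)<y<\mathcal T_1\varphi(x')$, then*

$$
\mathcal T_1\varphi(x')-\mathcal T_1\varphi(x)\le\mathcal V\varphi(x')-\mathcal V\varphi(x).\tag{10}
$$

**Proof.** Choose a Borel maximizer $a(t,z)$ of $a:D^2w(t,z)$ over $\Sigma$. By Krylov's existence theorem [16, Chapter 2], there is a law $P_x$ under which $a_s=a(1-s,x+B_s)$. It is extremal by (8).

For $e\in C_c^\infty$, let $v$ be the solution in Lemma 4(b) with initial datum $e$. The Itô–Krylov formula gives $v(1,\cdot)=\mathcal Ve$ and $|v(t,z)|\le C\|e\|\rho(z)$ for $t\le1$. The gradient estimate yields (9), and approximation extends it to $\mathcal C$.

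Finally, Lemma 2(ii) gives $\mathcal V\varphi(x)\le\mathcal T_1\varphi(x)$ and $\mathcal V\varphi(x')\ge\mathcal T_1\varphi(x')$. This proves (10). ∎

Next we measure how a bounded perturbation moves a maximizer within a face. For $s>0$, let $\gamma_{\nu,\Gamma}(s)$ be the largest value of
$$\max_{b'\in\mathcal K(\nu)}b':\Gamma-b:\Gamma$$
over all $b$ that maximize $b:(s\Gamma+A)$ on $\mathcal K(\nu)$ for some $|A|\le1$. Rescaling $A$ shows that $\gamma_{\nu,\Gamma}$ is nonincreasing. The following argument is in the spirit of Kurdyka [17].

**Lemma 8.** *For all unit vectors $\nu$ and all $\Gamma\in\mathbb S^d$, we have $\int_0^\infty\gamma_{\nu,\Gamma}(s)\,ds\le C$.*

**Proof.** The largest value is attained, by compactness. Semialgebraic choice gives an attaining pair $(b,A)$ that is a semialgebraic function of $(\nu,\Gamma,s)$. By $C^1$ cell decomposition [8], for each $(\nu,\Gamma)$ the half-line splits into at most $C$ intervals on which $b$ and $A$ are $C^1$ and every entry of $A$ is monotone.

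The function
$$\chi(s)=\max_{b'\in\mathcal K(\nu)}b':(s\Gamma+A(s))-s\max_{b'\in\mathcal K(\nu)}b':\Gamma$$
satisfies $|\chi|\le C$. On each interval the envelope theorem gives $\chi'=-\gamma_{\nu,\Gamma}+b:A'$. Since $\int|A'|\le C$ there, integration proves the claim. ∎

We now consider sequences

$$
\varphi_j(z)=R_j\nu_j\cdot z+q_{\Gamma_j}(z)+e_j(z),\qquad R_j\to\infty,\quad\nu_j\to\nu,\quad\Gamma_j\to\Gamma,\tag{11}
$$

with $|\nu_j|=1$, $e_j\in\mathcal C$ and $\sup_j\|e_j\|<\infty$. Let $\vartheta(r)=G_\nu(\Gamma)$ for $r>0$ and $\vartheta(r)=-G_\nu(-\Gamma)$ for $r\le0$. Define
$$\Theta(r)=E\int_0^1\vartheta\big(r+\sqrt{\alpha(\nu)}\,W^1_s\big)ds .$$
Then $\Theta(0)=H(\nu,\Gamma)$, and $\Theta$ is $C|\Gamma|$-Lipschitz.

The next lemma is the central estimate. Its bound is linear in the size of the perturbation and does not depend on $\Gamma$.

**Lemma 9 (stability of the midrange rule).** *In (11), suppose that $\limsup_j|e_j(z_j)|\le\omega\rho(z)$ whenever $z_j\to z$. Let $x_j\to x$ and $y_j/R_j\to c$, and let $P_j$ be extremal for $\varphi_j(x_j+B_1)$ at level $y_j$. Then*
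$$\limsup_j\big|E^{P_j}q_{\Gamma_j}(B_1)-\Theta(\nu\cdot x-c)\big|\le C\varepsilon\omega\rho(x).$$

**Proof.** We may assume $\omega>0$ and pass to subsequences. In particular, $P_j\to P\in\mathcal P_\nu$. Write $r(z)=\nu\cdot z-c$ and $\alpha=\alpha(\nu)$.

*Step 1: the limiting value function.* Let $U_j(t,z)$ be the supremum over $\mathcal P$ of (7), for the data $\varphi_j,y_j$ and starting point $z$. These functions are locally bounded, uniformly in $j$. They solve
$$\partial_tU_j=\tfrac12\max_{a\in\Sigma}\big\{a:D^2U_j-R_j\big(\alpha(\nu_j)-\nu_j^\top a\nu_j\big)\big\}.$$
By Lemma 4(a), we may assume that $U_j\to U$ in $C^{1,2}_{\rm loc}$ on $\{t>0\}$.

Compare a maximizer in this equation with elements of $\Sigma(\nu_j)$, and use the continuity of the faces. This shows that every limit of maximizers lies in $\Sigma(\nu)$ and maximizes $a:D^2U$ there. It also shows that $U_t=G_\nu(D^2U)$.

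By (5) and (6), the supremum of $E^P(rq_\Gamma)(z+B_t)$ over $\mathcal P_\nu$ is
$$U^0(t,z)=(rq_\Gamma)(z)+t\,\beta\cdot\Gamma z+E\int_0^tG_\nu\big((r(z)+\sqrt\alpha W_s^1)\Gamma\big)ds .$$
This is a classical solution of the same equation as $U$.

If $e_j$ is deleted from the definition of $U_j$, the resulting functions tend to $U^0$. The upper bound holds because extremal laws accumulate in $\mathcal P_\nu$. The lower bound follows by restricting to $\mathcal P_{\nu_j}$ and using the continuity of the faces. Restoring $e_j$, we find that $\widetilde U=U-U^0$ satisfies

$$
|\widetilde U(t,z)|\le\omega\,\widehat E[(|r|\rho)(z+B_t)]\le C\omega\rho(z)\big(|r(z)|+\sqrt t\big),\qquad 0<t\le1.\tag{12}
$$

*Step 2: the transverse Hessian.* As a difference of two solutions, $\widetilde U$ solves a linear equation $v_t=\frac12a(t,z):D^2v$ with Borel coefficients in $\Sigma(\nu)$. For any $\zeta\perp\nu$, the difference $U(t,z+\zeta)-U(t,z)$ also solves such an equation. On the other hand,
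$$U^0(t,z+\zeta)-U^0(t,z)=r(z)\big(\Gamma\zeta\cdot z+q_\Gamma(\zeta)\big)+t\,\beta\cdot\Gamma\zeta$$
solves *every* such equation, because $a\nu=\beta$. Hence $\widetilde U(t,z+\zeta)-\widetilde U(t,z)$ solves one of them.

Apply Lemma 4(b) first to $\widetilde U$ and then to these differences, on cylinders of radius $\sqrt t/4$. Letting $\zeta\to0$ and using (12), we obtain

$$
|A(t,z)|\le C\omega\rho(z)\frac{|r(z)|+\sqrt t}{t},\qquad A:=\Pi\,D^2\widetilde U\,\Pi .\tag{13}
$$

*Step 3: the maximizers.* Differences of elements of $\Sigma(\nu)$ annihilate $\nu$, and $\Pi D^2U^0\Pi=r\,\Pi\Gamma\Pi$. Maximizing $a:D^2U$ over $\Sigma(\nu)$ is therefore the same as maximizing $a:(r\Gamma+A)$.

Let $J(t,z)$ be the largest value of $|\frac12a:\Gamma-\vartheta(r(z))|$ over these maximizers. Put $\gamma=\gamma_{\nu,\Gamma}+\gamma_{\nu,-\Gamma}$. Since
$$\frac{|r|t}{|r|+\sqrt t}\ge\tfrac12\min(t,|r|\sqrt t),$$
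estimate (13) gives, for $r(z)\ne0$,

$$
J(t,z)\le\varepsilon\,\gamma\Big(\frac t{C\omega\rho(z)}\Big)+\varepsilon\,\gamma\Big(\frac{|r(z)|\sqrt t}{C\omega\rho(z)}\Big).\tag{14}
$$

We have $E^{P_j}q_{\Gamma_j}(B_1)=\frac12E^{P_j}\int_0^1a_s:\Gamma_j\,ds$, and $P(r(x+B_s)=0)=0$ for $s>0$. Combine (8) and Step 1 with Skorokhod's representation and the reverse Fatou lemma. This bounds the upper limit in the statement by
$$E^P\int_0^1J(1-s,x+B_s)\,ds.$$

*Step 4: integration.* In (5), $W'$ remains a Brownian motion when the filtration is enlarged by the whole path of $W^1$. Hence
$$E^P[\rho(B_s)^2\mid W^1]\le C(1+|W_s^1|)^{2\kappa}.$$
So the event $\{2^i\le\rho(B_s)<2^{i+1}\}$ has probability at most $C4^{-i}$. The law of $r(x+B_s)$ restricted to this event has density at most $C4^{-i}s^{-1/2}$.

Put $\lambda_i=C2^i\omega\rho(x)$. By (14) and Lemma 8, the expectation in Step 3 is at most
$$
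C\varepsilon\sum_{i\ge0}4^{-i}\int_0^1\Big[\gamma\Big(\frac{1-s}{\lambda_i}\Big)+\frac1{\sqrt s}\int_{\mathbb R}\gamma\Big(\frac{|r|\sqrt{1-s}}{\lambda_i}\Big)dr\Big]ds
\le C\varepsilon\sum_{i\ge0}4^{-i}\lambda_i .
$$
The last quantity is at most $C\varepsilon\omega\rho(x)$. ∎

## 4 Approximation and convergence of the G-least-squares scheme

Throughout this section $(A_1)$–$(A_3)$ hold and $\varepsilon$ is small. We first show that one step regularizes its input enough for the next step to be close to a heat step.

**Lemma 10 (two-step estimates).**

*(i) Let $\varphi=\ell+e$ with $\ell$ affine, and let $\varphi'=\mathcal T_1\varphi+g$, where $e,g\in\mathcal C$. For $s\in[\frac12,2]$,*
$$\|\mathcal T_s\varphi'-Q_s\varphi'\|\le C\sqrt\varepsilon\,\|e\|+C\|g\|.$$

*(ii) In (11), suppose that $\limsup\|e_j\|\le\omega$. Let $\varphi_j'=\mathcal T_1\varphi_j+g_j$ with $g_j\to0$ in $\mathcal C$, and let $s_j\to1$. Put $F(\nu,\Gamma)=H(\nu,\Gamma)-\frac12\operatorname{tr}\Gamma$. Then*
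$$\limsup_j\|\mathcal T_{s_j}\varphi'_j-Q_{s_j}\varphi'_j-F(\nu,\Gamma)\|\le C\sqrt\varepsilon\,\omega .$$

**Proof.** (i) Write $D\ell=R\nu$ with $R\ge0$ and $|\nu|=1$. Put $\psi=\mathcal T_1\varphi-\ell$. By Lemma 2(i), $\|\psi\|\le C\|e\|$. We claim that

$$
\psi(x')-\psi(x)\le C\|e\|\big(\rho(x)+\rho(x')\big)|x'-x|\qquad\text{if }\nu\cdot(x'-x)\ge0.\tag{15}
$$

If $\mathcal T_1\varphi(x')\le\mathcal T_1\varphi(x)$, the left side is nonpositive. Otherwise choose a level between these two values and apply Lemma 7, noting that $\mathcal V\ell=\ell$. This proves (15).

Under any $P\in\mathcal P$, the process $W=\int a^{-1/2}dB$ is a Brownian motion, and $E^P|B_s-W_s|^2\le C\varepsilon^2$. On the event $|B_s-W_s|\le\sqrt\varepsilon$, apply (15) with $x'=B_s$ and $x=W_s-\sqrt\varepsilon\nu$. Its complement has probability at most $C\varepsilon$, and there we use the Cauchy–Schwarz inequality. This gives
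$$E^P\psi(B_s)\le Q_s\psi(-\sqrt\varepsilon\nu)+C\sqrt\varepsilon\|e\|\le Q_s\psi(0)+C\sqrt\varepsilon\|e\|.$$
The point $W_s+\sqrt\varepsilon\nu$ gives the opposite bound.

By Lemma 2(i), $\mathcal T_s\varphi'(0)=E^P\varphi'(B_s)$ for some $P$. This proves the estimate at $0$, and translation gives (i).

(ii) At a point $z$, apply (i) with the tangent plane of $q_{\Gamma_j}$ included in $\ell$. The function to be estimated is then bounded at $z$ by
$$C(|\Gamma_j|+|\Gamma|)+C\rho(z)\big(\sqrt\varepsilon\|e_j\|+\|g_j\|\big).$$
After division by $\rho(z)$, this settles sequences $z_j\to\infty$. Translation by a convergent sequence $z_j\to z$ preserves the form (11), up to constants, and replaces $\omega$ by $\omega\rho(z)$. It therefore suffices to estimate the function at $0$.

Define $e_j'$ by
$$\varphi_j'(z)=R_j\nu_j\cdot z+q_{\Gamma_j}(z)+H(\nu,\Gamma)+e_j'(z).$$
Lemma 2(i) gives $\sup_j\|e_j'\|<\infty$. If $x_j\to x$, then $\mathcal T_1\varphi_j(x_j)/R_j\to\nu\cdot x$. Lemma 9 with $c=\nu\cdot x$ thus yields

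$$
\limsup_j|e_j'(x_j)|\le C\omega\rho(x).\tag{16}
$$

Suppose also that $x_j'\to x'$ and $\nu\cdot(x'-x)=\delta>0$. For large $j$ we can choose $y_j$ with
$$\mathcal T_1\varphi_j(x_j)<y_j<\mathcal T_1\varphi_j(x_j').$$
The sequence $y_j/R_j$ is bounded. In (10), estimate the contribution of $e_j$ by (9). Estimate that of $q_{\Gamma_j}$ by Lemma 9 at both points, using the Lipschitz bound for $\Theta$. The result is

$$
\limsup_j\big(e_j'(x_j')-e_j'(x_j)\big)\le C|\Gamma|\delta+C\omega\big(\rho(x)+\rho(x')\big)\big(\varepsilon+|x'-x|\big).\tag{17}
$$

Let $P_j$ be the law given by Lemma 2(i) for $\varphi'_j(B_{s_j})$. Its level is bounded. By (16) and scaling, Lemma 9 applies with $x=0$ and $c=0$. It gives
$$\limsup_j\big|E^{P_j}q_{\Gamma_j}(B_{s_j})-Q_{s_j}q_{\Gamma_j}(0)-F(\nu,\Gamma)\big|\le C\varepsilon\omega .$$

It remains to compare $E^{P_j}e_j'(B_{s_j})$ with $Q_{s_j}e_j'(0)$. Along a subsequence, realize the laws of $B_{s_j}$ by variables $\xi_j\to\xi$ almost surely. Here $\xi$ has the law of $B_1$ under some $P\in\mathcal P_\nu$. Using (5), couple $\xi$ with the Gaussian vector
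$$\zeta=\alpha^{-1/2}\beta W_1^1+W_1'.$$
Then $\nu\cdot\zeta=\nu\cdot\xi$ exactly, $E|\zeta-\xi|^2\le C\varepsilon^2$, and the covariance of $\zeta$ is $I+O(\varepsilon)$.

For $0<\delta<1$, apply (17) with $x_j'=\xi_j$ and $x_j=\zeta-\delta\nu$. Uniform integrability gives
$$\limsup_jE\big[e_j'(\xi_j)-e_j'(\zeta-\delta\nu)\big]\le C|\Gamma|\delta+C\omega(\varepsilon+\delta).$$
Comparing Gaussian densities and using (16), we also get
$$\limsup_j\big|Ee_j'(\zeta-\delta\nu)-Q_{s_j}e_j'(0)\big|\le C\omega(\varepsilon+\delta).$$
Let $\delta\downarrow0$. The opposite bound follows in the same way from $\zeta+\delta\nu$. ∎

We now view the scheme as a heat equation with a source. Put
$$N_k=\frac{\mathcal T_{h_k}u_k-Q_{h_k}u_k}{h_k},\qquad S_k=N_k+f(Z_k),$$
so that $u_{k+1}=Q_{h_k}u_k+h_kS_k$. Define $v^\pi(t)=Q_t\Psi$ on $[0,t_1]$, and
$$v^\pi(t)=Q_{t-t_k}\Big[u_k-\frac{t_{k+1}-t}{h_k}\,h_{k-1}S_{k-1}\Big],\qquad t\in[t_k,t_{k+1}],\quad k\ge1.$$
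This function is continuous, and $Dv^\pi(t_k)=Z_{k-1}$. On $(t_k,t_{k+1})$,

$$
\mathfrak s^\pi:=\partial_tv^\pi-\tfrac12\Delta v^\pi=\frac{h_{k-1}}{h_k}\,Q_{t-t_k}S_{k-1}.\tag{18}
$$

To measure the iterates at the scale of one step, put
$$\|g\|_{k,x}=\|g(x+\sqrt{h_k}\,\cdot)\|,\qquad
E_k(x,\Gamma)=h_k^{-1}\min_{\ell\text{ affine}}\|u_k-\ell-q_\Gamma\|_{k,x},$$
and $E_k(x)=E_k(x,0)$. For fine partitions, the norms with neighbouring indices are uniformly equivalent.

Fix $T>0$. Let $\mu$ be the finite measure $(1+|x|^2)^{-d}\,dt\,dx$ on $(0,T)\times\mathbb R^d$, and write $|g|_q=\|tg\|_{L^q(\mu)}$. We regard sequences indexed by $k$ as step functions of time. Constants $C'$ may also depend on $T,L,\Psi$, but not on $\pi$.

**Lemma 11 (compactness).** *Let $q=d+3$. For all sufficiently fine partitions,*
$$|E|_q+|\partial_tv^\pi|_q+|D^2v^\pi|_q+|Z|_q\le C'.$$
*Along a subsequence, $v^\pi\to u$ and $Dv^\pi\to Du$ locally uniformly for $t>0$. The step functions $u_k$ and $Z_k$ have the same limits. The function $u$ is bounded for $t\le T$ and tends uniformly to $\Psi$ as $t\downarrow0$.*

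**Proof.** Let $Y=u_k(x+B_{h_k})-c$, and take $P^*$ from Lemma 2(i). Since Wiener measure belongs to $\mathcal P$,
$$h_k|Z_k(x)|^2\le\widehat E|Y-\mathcal M[Y]|^2=\operatorname{Var}_{P^*}Y .$$
The Cauchy–Schwarz inequality then gives $|u_{k+1}(x)-c|^2\le(1+L^2h_k)E^{P^*}Y^2$. By iteration,

$$
|u_k(x)-c|^2\le e^{L^2t_k}\,\widehat E|\Psi(x+B_{t_k})-c|^2 .\tag{19}
$$

Taking $c=0$ bounds $u_k$, and hence $v^\pi$. Taking $c=\Psi(x)$ gives a uniform modulus of continuity at $t=0$.

Differentiating the Gaussian kernel gives the first estimate below. The second is Lemma 10(i), applied to $\varphi=h_k^{-1}u_k(x+\sqrt{h_k}\,\cdot)$ and $s=h_{k+1}/h_k$, once $L^2h_k\le\varepsilon$:

$$
\|Z_k-Z_k(x)\|_{k,x}\le C\sqrt{h_k}\,E_k(x),\qquad
\|N_{k+1}\|_{k,x}\le C\sqrt\varepsilon\,E_k(x).\tag{20}
$$

In particular,
$$O_k(x):=\inf_c\|S_k-c\|_{k,x}\le C\sqrt\varepsilon\,(E_{k-1}+E_k)(x).$$
For $t\in[t_k,t_{k+1})$ and $k\ge2$, the definition of $v^\pi$ and (18) now give

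$$
\begin{aligned}
|Dv^\pi(t)-Z_{k-1}|&\le C\sqrt{h_k}\,(E_{k-2}+E_{k-1}),\\
|\mathfrak s^\pi(t)|&\le C\sqrt\varepsilon\,(E_{k-2}+E_{k-1})+CL|Dv^\pi(t)|.
\end{aligned}\tag{21}
$$

For the same $t$, iterating the recursion gives
$$u_{k+2}=Q_{t_{k+2}-t}v^\pi(t)+\sum_{i=k-1}^{k+1}\lambda_ih_iQ_{t_{k+2}-t_{i+1}}S_i,\qquad \lambda_i\in[0,1].$$
The number $t_{k+2}-t$ is comparable to $h_k$. Apply Taylor's formula to $Q_{t_{k+2}-t}(v^\pi(t)-q_\Gamma)$, and bound the rescaled Gaussian kernel by $C(1+|z|)^{2-\kappa}$. For every $\Gamma$ this yields

$$
E_{k+2}(x,\Gamma)\le C\int\frac{|D^2v^\pi(t,x+\sqrt{h_k}z)-\Gamma|}{(1+|z|)^{\kappa-2}}\,dz+C\sum_{i=k-1}^{k+1}O_i(x).\tag{22}
$$

For $q\ge2$, translation by $\sqrt{h_k}z$ changes the weighted norm by a factor at most $C(1+|z|)^d$. Since $\kappa>2d+2$, the integral operator in (22) is bounded for $|\cdot|_q$. Shifts by a bounded number of time steps are also bounded, away from the first few steps. On those first steps $E_k,|S_k|\le C'/h_k$ and $t\le Ch_k$, so their contribution tends to zero. Taking $\Gamma=0$ in (22), we obtain

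$$
|E|_q\le C|D^2v^\pi|_q+C\sqrt\varepsilon\,|E|_q+C'.\tag{23}
$$

Apply Lemma 4(c) and the usual interpolation inequality to $t(1+|x|^2)^{-d/q}v$. For $q\in\{2,d+3\}$, and bounded $v$ for which the left sides are finite, we get

$$
\begin{aligned}
|v_t|_q+|D^2v|_q&\le C|v_t-\tfrac12\Delta v|_q+C'\|v\|_{L^q(\mu)},\\
|Dv|_q&\le\delta|D^2v|_q+C'_\delta\|v\|_{L^q(\mu)}.
\end{aligned}\tag{24}
$$

All the norms are finite for a fixed partition. By (21) and (24), $|D^2v^\pi|_q\le C\sqrt\varepsilon|E|_q+C'$. Insert this in (23) and absorb, using that $\varepsilon$ is small. The stated bounds follow from (21) and (24).

Since $d+3>d+2$, the parabolic Sobolev embedding gives the convergence of $v^\pi$ and $Dv^\pi$, and hence of $Z_k$.

Finally, $E_k(x)\le CE_k(x')$ when $|x-x'|\le\sqrt{h_k}$. The $L^q$ bound therefore implies $E_k=O(h_k^{-(d+2)/(2q)})$ locally uniformly for $t>0$. By (20),
$$u_k-v^\pi(t_k)=h_{k-1}S_{k-1}\to0$$
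locally uniformly there. The remaining assertions follow from (19). ∎

We can now prove the main result.

**Theorem 12.** *Assume $(A_1)$–$(A_3)$. There is $\varepsilon_0>0$, depending only on $d$ and $\mathcal K$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*Equation (3) has a unique continuous viscosity solution $u$ that is bounded on bounded time intervals and attains $\Psi$ uniformly. As $t_k\to t$, the scheme (1) satisfies*
$$u_k(x)\to u(t,x)\quad\text{locally uniformly on }[0,\infty)\times\mathbb R^d,$$
$$Z_k(x)\to Du(t,x)\quad\text{locally uniformly on }(0,\infty)\times\mathbb R^d .$$

**Proof.** Take a subsequential limit $u$ from Lemma 11. Put $\Gamma=D^2u$. Define $\Phi=F(Du,\Gamma)$ on $\{Du\ne0\}$ and $\Phi=0$ elsewhere. For $t\in[t_k,t_{k+1})$, set
$$\mathcal E^\pi(t,x)=E_k(x,\Gamma(t,x)),\qquad
\mathcal N^\pi(t,x)=\|N_{k+1}-\Phi(t,x)\|_{k,x}.$$
Both families are bounded for $|\cdot|_{d+3}$. We shall show that
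$$n_*:=\limsup_\pi|\mathcal N^\pi|_2=0.$$

*Step 1: a pointwise estimate.* We have $\Gamma=0$ almost everywhere on $\{Du=0\}$. At such points (20) gives $\mathcal N^\pi\le C\sqrt\varepsilon\,\mathcal E^\pi$.

Now fix a point where $Du\ne0$, and a subsequence along which $\mathcal E^\pi(t,x)$ has a finite limit. Up to a constant,
$$h_k^{-1}u_k(x+\sqrt{h_k}z)=R\,\nu\cdot z+q_{\Gamma(t,x)}(z)+e(z),\qquad\|e\|=\mathcal E^\pi(t,x).$$
Applying $DQ_1$ at $z=0$ shows that $R\nu=h_k^{-1/2}Z_k(x)+O(1)$. Thus $R\to\infty$ and $\nu\to Du/|Du|$. By (20), the rescaled driver minus its value at $0$ tends to zero in $\mathcal C$. Hence Lemma 10(ii) applies.

It follows that, for every $\lambda>0$,
$$(\mathcal N^\pi-C\sqrt\varepsilon\,\mathcal E^\pi)^+\,1_{\{\mathcal E^\pi\le\lambda\}}\to0\quad\text{a.e.}$$
Since $\mu$ is finite and $d+3>2$, uniform integrability gives

$$
|\mathcal N^\pi|_2\le C\sqrt\varepsilon\,|\mathcal E^\pi|_2+o(1).\tag{25}
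$$

*Step 2: absorption.* Shift $\Gamma$ or $\Phi$ by a bounded number of time steps, or average it with the normalized kernel in (22). The change is $o(1)$ in $|\cdot|_2$. Indeed, these operations are uniformly bounded, and the assertion is clear for continuous functions of compact support. As before, the first few steps are negligible. Hence (20) and (22) give

$$
|\mathcal E^\pi|_2\le C|D^2v^\pi-D^2u|_2+C|\mathcal N^\pi|_2+o(1).\tag{26}
$$

In the same way, (18), (20), $(A_3)$ and the convergence of $Z_k$ give
$$|\mathfrak s^\pi-\Phi-f(Du)|_2\le C|\mathcal N^\pi|_2+o(1).$$
The sources $\mathfrak s^\pi$ converge weakly to $\mathfrak s=u_t-\frac12\Delta u$. By weak lower semicontinuity,

$$
|\mathfrak s-\Phi-f(Du)|_2\le Cn_*.\tag{27}
$$

Consequently $\limsup|\mathfrak s^\pi-\mathfrak s|_2\le Cn_*$. Apply (24) to $v^\pi-u$, which tends to zero in $L^2(\mu)$. This gives
$$\limsup_\pi|D^2v^\pi-D^2u|_2\le Cn_* .$$
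By (25) and (26), $n_*\le C\sqrt\varepsilon\,n_*$. The constant depends only on $d$ and $\mathcal K$. Therefore $n_*=0$ for $\varepsilon\le\varepsilon_0(d,\mathcal K)$.

*Step 3: the viscosity property.* Fix a unit vector $\nu_0$ and set $H(0,\cdot)=H(\nu_0,\cdot)$. By (27), and since $D^2u=0$ almost everywhere on $\{Du=0\}$, the function $u$ satisfies (3) almost everywhere.

Suppose that $u-\phi$ has a local maximum at a point where the smooth function $\phi$ violates the subsolution inequality. Because $Du$ is continuous, there is $\delta>0$ such that
$$\phi_t-H(Du,D^2\phi)-f(Du)\ge\delta$$
near that point. Thus
$$(u-\phi)_t-\tfrac12a:D^2(u-\phi)\le-\delta\quad\text{a.e. nearby},$$
for some Borel $\Sigma$-valued function $a$. This contradicts the maximum principle for $W^{1,2}_{d+1}$ functions [23]. The supersolution property is proved in the same way.

Lemma 4(d) gives uniqueness, since $H$ is continuous for $z\ne0$ and $|H(z,X)|\le C|X|$. Hence the whole sequence converges. Estimate (19) extends the convergence of $u_k$ to $t=0$, and $T$ was arbitrary. ∎

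## 5 Economics model

Consider a version of the delayed Ramsey model of [15] with $d\ge2$ sectors and additive noise:

$$
dK_t=(MK_{t-\tau}-c\,\mathsf u_t)\,dt+dB_t,\qquad 0\le t\le T.\tag{28}
$$

Here $M\ge0$ and $c>0$ are scalars, $\mathsf u$ is the control, and the initial path on $[-\tau,0]$ is continuous and deterministic. The covariance is known only to lie in
$$\Sigma=\{(1-\varepsilon)I\le a\le I\},\qquad0<\varepsilon\le\varepsilon_0(d).$$

### 5.1 Optimization problem

For a bounded Lipschitz terminal cost $\Psi$, the robust optimal cost is
$$V^{\rm rob}=\inf_{\mathsf u}\widehat E\Big[\Psi(K_T)+\frac12\int_0^T|\mathsf u_t|^2dt\Big],$$
where $\mathsf u$ ranges over $M_G^2(0,T)$.

Let $m$ solve $m'(t)=Mm(t-\tau)$, with $m(0)=1$ and $m=0$ on $[-\tau,0)$. Let $x_0$ be the terminal capital without noise or control. Variation of constants gives

$$
K_T=x_0+\int_0^Tm(T-t)\,(dB_t-c\,\mathsf u_t\,dt).\tag{29}
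$$

We write $\theta=\int_0^Tm(t)^2dt$.

As in [15], the associated backward equation has driver $-\frac12c^2|z|^2$ and an uncontrolled forward process. We truncate the driver to
$$f(z)=-\tfrac12c^2\min(|z|,L)^2.$$

### 5.2 Limit of the numerical scheme

Let $h=T/N$, $l=\lfloor\tau/h\rfloor$ and $\Delta B_n=B_{(n+1)h}-B_{nh}$. The forward Euler scheme and its fundamental solution are
$$K_{n+1}=K_n+hMK_{n-l}+\Delta B_n,\qquad m_{i+1}=m_i+hMm_{i-l},$$
with $m_0=1$ and $m_i=0$ for $i<0$.

Because of the delay, we regress on the whole observed past. Set $Y_N=\Psi(K_N)$. With $k=N-1-n$ and $P^0$ denoting Wiener measure, define

$$
\begin{aligned}
\bar Z_n&=h^{-1}E^{P^0}[Y_{n+1}\Delta B_n\mid\mathcal F_{nh}],\\
Y_n&=\arg\min_y\widehat E\big[\,|Y_{n+1}+hm_k^2f(\bar Z_n/m_k)-y|^2\bigm|\mathcal F_{nh}\big].
\end{aligned}
$$

We use the versions that are continuous in the past increments. The driver term equals $-\frac12hc^2|\bar Z_n|^2$ whenever $|\bar Z_n|\le Lm_k$. By the tower property, $Y_n$ also minimizes the unconditional G-mean-square residual.

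**Proposition 13.** *For the model above, with $d\ge2$ and $0<\varepsilon\le\varepsilon_0(d)$, we have $Y_0\to u(\theta,x_0)$ as $h\to0$. Here $u$ solves (3) with the operator (4), for $\overline\sigma^2=1$ and $\underline\sigma^2=1-\varepsilon$.*

*For a target $x^*$ and real $n>0$, put*
$$V_n(t,x)=-\frac1{c^2}\log\Big(1+(1+t)^{-n/2}\exp\Big(-\frac{|x-x^*|^2}{2(1+t)}\Big)\Big).$$
*If $\Psi=V_d(0,\cdot)$ and $L\ge c^{-2}$, then for every initial path,*
$$\lim_{h\to0}Y_0=V_{d-(d-1)\varepsilon/2}(\theta,x_0)<V_d(\theta,x_0)\le V^{\rm rob}.$$

**Proof.** Let $X_0$ be the noise-free Euler value at time $T$, and put
$$X_n=X_0+\sum_{i<n}m_{N-1-i}\Delta B_i.$$
Then $X_N=K_N$. Backward induction and scaling show that $Y_n=u_{N-n}(X_n)$, where $u_k$ is the scheme (1) with steps $h_k=hm_k^2$.

We have $1\le m_k\le e^{MT}$ and $m_{k+1}/m_k=1+O(h)$. So $(A_3)$ holds after extending the partition with constant steps. Also $t_N\to\theta$ and $X_0\to x_0$. Theorem 12 gives the first assertion.

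For a function of $r=|x-x^*|$, the operator (4) equals
$$\tfrac12u_{rr}+\frac{n-1}{2r}u_r,\qquad n=d-\frac{(d-1)\varepsilon}2 .$$
The function $e^{-c^2V_n}$ solves the radial heat equation in dimension $n$, and $|DV_n|\le c^{-2}\le L$. Hence $V_n$ solves (3) away from $x^*$. Being smooth, it is also a viscosity solution at $x^*$. Uniqueness gives $u=V_n$, and $V_n<V_d$ for $t>0$ because $n<d$.

Finally, $V_d$ solves $V_t=\frac12\Delta V-\frac12c^2|DV|^2$. By (29) and Itô's formula, every control has expected cost at least $V_d(\theta,x_0)$ under $P^0$. Since $P^0\in\mathcal P$, this gives $V_d(\theta,x_0)\le V^{\rm rob}$. ∎

In this example the scheme converges to a cost that no control can achieve, even in the single scenario of constant maximal volatility.
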